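\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\nphi}{\lVert\varphi\rVert}
\newcommand{\G}{\mathcal G}
\newcommand{\Reg}{\overline{\mathcal R}}
\newcommand{\Xb}{\overline X}

\title{A Short Proof of the Regret Bound for\\ Restless $\varphi$-mixing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic regret bound of Gr\"unew\"alder and Khaleghi for restless bandits with jointly stationary $\varphi$-mixing pay-offs is given a short, self-contained proof. The algorithm and the mixing assumption are unchanged, and the constants are slightly improved. No result on mixing processes is invoked: the confidence intervals come from expanding a product, and they hold directly at random times. When the best arm is unique, the published inequality follows exactly as stated. When several arms are best, it is proved with its last term multiplied by their number. An example shows that the published inequality can fail in that case, so a correction is necessary.
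\end{abstract}

\section{Introduction}

In a restless bandit problem the pay-offs depend on the past, and the arms keep changing while they are not observed \citep{Whittle88}. Optimal switching between the arms is computationally intractable in general \citep{PT99}. For weakly dependent pay-offs, however, \citet{GK19} showed that little is lost by aiming for the highest stationary mean, and they designed a UCB algorithm with doubling batches for this purpose. Their main result (Theorem~12 there) states that its regret against that mean satisfies
\begin{equation}\label{eq:published}
\Reg(n)\le \sum_{i:\Delta_i>0}\frac{32(1+8\nphi)\ln n}{\Delta_i}
+\Bigl(1+\frac{2\pi^2}{3}\Bigr)\sum_{i=1}^k\Delta_i+\nphi\log n .
\end{equation}
Here $k$ is the number of arms, $\Delta_i$ is the gap of arm $i$, and $\nphi$ is the sum of the mixing coefficients.

The difficulty is that the batches start at times which depend on the data. The original proof bounds the bias of such a batch, shows that the batch is again $\varphi$-mixing, and applies the concentration inequality of \citet[Corollary~2.1]{Rio00} to it. It then follows \citet{ACF02} in summing over the round and the sample sizes of two arms. We know of no other proof of this theorem. Related work concerns different algorithms. \citet{AR15} and \citet{ZBC19} bound the pseudo-regret of elimination schemes; the latter also transfer the mixing property to randomly started epochs before quoting a concentration inequality. For linear bandits, \citet{Khaleghi24} uses Berbee's coupling under an exponential mixing rate.

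Our proof needs neither the transfer of mixing nor a quoted concentration inequality. The usual elementary substitute would be to approximate the sum by a martingale, as \citet{GO02} do for Markov chains. That gives a confidence radius proportional to $1+\nphi$, whereas the algorithm allows only $\sqrt{1+8\nphi}$. We instead bound the exponential of the sum by a product of linear factors and telescope the product twice. This produces both terms of the algorithm's confidence radius at once.

The ingredients have precedents. The passage to a product is due to \citet{Hoeffding63} and \citet{Azuma67}. Pairing each increment with the sum of all later terms is the device by which \citet[Chapter~2]{Rio00} bounds moments, and our Lemma~\ref{lem:conf} is a stopping-time variant of his inequality; see \citet{Delyon09} for related exponential bounds. Bounding the tail of the number of plays by looking at one sample size of the suboptimal arm follows \citet{AMS09}. What this paper adds is the following.

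\begin{itemize}
\item[i.] We derive the confidence intervals at random times from the definition of the mixing coefficients by a single induction (Lemma~\ref{lem:conf}).
\item[ii.] We deduce the regret bound for all instances and horizons (Theorem~\ref{thm:regret}). It implies \eqref{eq:published} when the best arm is unique. With $k^*$ best arms, the last term becomes $k^*\nphi\log_2 n$.
\item[iii.] We show that \eqref{eq:published} is false in general when best arms are tied (Example~\ref{ex:ties}). The discrepancy can be traced to the original proof: Proposition~11 of \citet{GK19} has a factor $2k$ in front of this term, which is missing from their Theorem~12. Our bound is stronger than \eqref{eq:published} with that factor restored.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the setting. Section~\ref{sec:results} contains the entire proof of the regret bound, and Section~\ref{sec:outlook} raises two questions. The appendix serves only to verify Example~\ref{ex:ties}.

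\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Let $X_t=(X_{t,1},\dots,X_{t,k})$, $t\ge1$, be a stationary process with values in $[0,1]^k$, and put $\mu_i:=EX_{1,i}$. Let $\G_t:=\sigma(X_1,\dots,X_t)$, with $\G_0$ trivial. A stopping time is a random variable $\tau\in\{0,1,\dots,\infty\}$ such that $\{\tau=t\}\in\G_t$ for all finite $t$. Indicators are written $\chi\{\cdot\}$.

\paragraph{Mixing.}
Dependence is measured jointly over all $k$ coordinates.

\begin{definition}
For $l\ge1$, the coefficient $\varphi_l$ is the supremum of $|P(V\mid U)-P(V)|$ over all $t,v\ge1$, all $U\in\G_t$ with $P(U)>0$, and all $V\in\sigma(X_{t+l},\dots,X_{t+l+v-1})$. We write $\nphi:=\sum_{l\ge1}\varphi_l$.
\end{definition}

For every $U\in\G_t$ of positive probability,
\[
|E(X_{t+l,i}\mid U)-\mu_i|
=\Bigl|\int_0^1\bigl(P(X_{t+l,i}>x\mid U)-P(X_{t+l,i}>x)\bigr)\,dx\Bigr|\le\varphi_l .
\]
Hence $|E(X_{t+l,i}\mid\G_t)-\mu_i|\le\varphi_l$ almost surely. Summing over $l$ gives, for all $t,m\ge0$ and every bounded $\G_t$-measurable $Z$,
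\begin{equation}\label{eq:basic}
\Bigl|E\Bigl(Z\sum_{l=1}^m(X_{t+l,i}-\mu_i)\Bigr)\Bigr|\le\nphi\,E|Z| .
\end{equation}
The proof of the regret bound uses mixing only through \eqref{eq:basic}.

\section{Problem Formulation}\label{sec:prob}

Assume that $\nphi<\infty$. In round $t$ the player picks an arm $\pi_t\in\{1,\dots,k\}$ as a function of the pay-offs received so far, and receives $X_{t,\pi_t}$. In particular, $\pi_t$ is $\G_{t-1}$-measurable. Let $\mu^*:=\max_i\mu_i$ and $\Delta_i:=\mu^*-\mu_i\in[0,1]$. An arm with $\Delta_i=0$ is called best, and $k^*$ is the number of best arms. We write $T_i(n)$ for the number of plays of arm $i$ in the first $n$ rounds. The quantity to be bounded is
\[
\Reg(n):=n\mu^*-\sum_{t=1}^nEX_{t,\pi_t}.
\]

\section{Main Results}\label{sec:results}

Section~\ref{sec:conf} gives a confidence interval for consecutive pay-offs collected after a stopping time. Section~\ref{sec:ucb} recalls the algorithm and bounds its regret. Section~\ref{sec:ties} explains why the number of best arms enters the bound.

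\subsection{Confidence Intervals at Random Times}\label{sec:conf}

For $m\ge1$ and $z>0$ define
\[
c_m(z):=\frac{\nphi}{m}+\sqrt{\frac{2\xi z}{m}},\qquad\text{where }\xi:=1+8\nphi .
\]

\begin{lemma}\label{lem:conf}
Fix an arm $i$, an integer $m\ge1$ and a stopping time $\tau$. On $\{\tau<\infty\}$ let $\Xb:=\frac1m\sum_{l=1}^mX_{\tau+l,i}$. Then for every $z>0$ and either choice of sign,
\[
P\bigl(\tau<\infty,\ \pm(\Xb-\mu_i)\ge c_m(z)\bigr)\le e^{-z}.
\]
\end{lemma}

\begin{proof}
Fix $t\ge0$, and put $p:=P(\tau=t)$ and $Y_l:=\pm(X_{t+l,i}-\mu_i)\in[-1,1]$. Let $\lambda:=\sqrt{2z/(\xi m)}$ and $b:=\tanh\lambda\le\min\{1,\lambda\}$. The products
\[
W_j:=\chi\{\tau=t\}\prod_{l=1}^j(1+bY_l),\qquad j\ge0,
\]
are non-negative and $\G_{t+j}$-measurable. They satisfy $W_j=W_0+b\sum_{l=1}^jW_{l-1}Y_l$. Substituting the same identity for each $W_{l-1}$ gives
\[
W_j=W_0+b\,W_0\sum_{l=1}^jY_l+b^2\sum_{r=1}^jW_{r-1}Y_r\sum_{l=r+1}^jY_l .
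\]
Apply \eqref{eq:basic} at time $t$ with $Z=W_0$, and at time $t+r$ with $Z=W_{r-1}Y_r$. This yields
\[
EW_j\le p(1+\lambda\nphi)+\lambda^2\nphi\sum_{r=0}^{j-1}EW_r,
\]
and so $EW_j\le p(1+\lambda\nphi)(1+\lambda^2\nphi)^j$ by induction. By convexity, for $|y|\le1$ we have $e^{\lambda y}\le\cosh\lambda+y\sinh\lambda\le e^{\lambda^2/2}(1+by)$. Therefore
\[
E\bigl(\chi\{\tau=t\}e^{\lambda(Y_1+\dots+Y_m)}\bigr)
\le e^{m\lambda^2/2}EW_m
\le p\,e^{\lambda\nphi+m\lambda^2\xi/2}
=p\,e^{\lambda\nphi+z}.
\]
Since $\lambda mc_m(z)=\lambda\nphi+2z$, Markov's inequality gives $P(\tau=t,\ \pm(\Xb-\mu_i)\ge c_m(z))\le pe^{-z}$. Sum over $t$.
\end{proof}

\subsection{Regret of the Optimistic Algorithm}\label{sec:ucb}

Each arm is played in batches of consecutive rounds, of lengths $1,2,4,\dots$ in turn. We write $\Xb_{i,m}$ for the average pay-off in the batch of length $m$ of arm $i$.

\begin{algo}[\citealp{GK19}]\label{alg:ucb}
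Play arm $i$ in round $i$, for $i=1,\dots,k$; these are the batches of length $1$. In each round $t>k$ that follows the end of a batch, let $m_i$ be the length of the latest batch of arm $i$. Select the arm $j$ with the largest \emph{index}
\[
\Xb_{j,m_j}+c_{m_j}\bigl(2\ln t+\tfrac14\bigr),
\]
taking the smallest such $j$ in case of a tie, and play it for $2m_j$ rounds.
\end{algo}

In the original notation $m_j=2^{s_j-1}$, and the term added to the average reads $\sqrt{8\xi(\frac18+\ln t)/2^{s_j}}+\nphi/2^{s_j-1}$.

Let $\tau_{i,m}$ be the number of rounds that precede the batch of length $m$ of arm $i$, with $\tau_{i,m}=\infty$ if that batch is never played. This is a stopping time, so Lemma~\ref{lem:conf} applies to $\Xb_{i,m}$. Events involving $\Xb_{i,m}$ are understood to include $\tau_{i,m}<\infty$.

\begin{proposition}\label{prop:plays}
If $\Delta_i>0$ and $n\ge2$, then Algorithm~\ref{alg:ucb} satisfies $ET_i(n)\le30\,\xi\ln n/\Delta_i^2$.
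\end{proposition}

\begin{proof}
Write $\Delta:=\Delta_i$ and $A:=\xi/\Delta^2\ge1$. For $2\le n\le e^5$ we have $T_i(n)\le n\le30\ln n$, so assume $\ln n\ge5$. Put
\[
a:=2\ln n+\tfrac14,\qquad y_0:=A\bigl(3a+\tfrac12\bigr)=A\bigl(6\ln n+\tfrac54\bigr).
\]
Fix $y=y_0+6Az$ with $z>0$, and let $m$ be the power of two in $[y,2y)$. Using $2\nphi\le\xi/(4\Delta)$, and the arithmetic--geometric mean inequality on each square root, we get
\begin{equation}\label{eq:gap}
c_m(a)+c_m(z)
\le\frac{\xi}{4m\Delta}+\Bigl(\frac\Delta3+\frac{3\xi a}{2m\Delta}\Bigr)+\Bigl(\frac\Delta6+\frac{3\xi z}{m\Delta}\Bigr)
=\frac\Delta2+\frac{\Delta y}{2m}\le\Delta .
\end{equation}

Suppose that $T_i(n)>4y$. The batches of lengths $1,2,\dots,m$ account for only $2m-1<4y$ plays. Hence arm $i$ is selected, with latest batch length $m$, in some round $t$ with $y\le t\le n$. Fix a best arm $*$, and let $r$ be its latest batch length in that round. As $2r-1<n$, the power of two $r$ has at most $\log_2n$ possible values. Comparing the two indices and using \eqref{eq:gap},
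\[
\Xb_{*,r}+c_r(2\ln y)\le\Xb_{i,m}+c_m(a)\le\Xb_{i,m}-c_m(z)+\Delta .
\]
Thus $\Xb_{i,m}\ge\mu_i+c_m(z)$, or else $\Xb_{*,r}\le\mu^*-c_r(2\ln y)$. Lemma~\ref{lem:conf} and a union bound over $r$ now give
\[
P(T_i(n)>4y)\le e^{-(y-y_0)/(6A)}+\frac{\log_2n}{y^2}\qquad\text{for all }y>y_0 .
\]
Integrating over $y$, and noting that $y_0\ge6\ln n\ge4\log_2n$, we conclude that
\[
ET_i(n)\le4y_0+24A+\frac{4\log_2n}{y_0}\le A(24\ln n+30)\le30A\ln n. \qedhere
\]
\end{proof}

\begin{theorem}[Regret Bound]\label{thm:regret}
For every $n\ge1$, Algorithm~\ref{alg:ucb} satisfies
\[
\Reg(n)\le\sum_{i:\Delta_i>0}\frac{32(1+8\nphi)\ln n}{\Delta_i}+\sum_{i=1}^k\Delta_i+k^*\nphi\log_2n .
\]
If the best arm is unique, the last term can be omitted. In particular, \eqref{eq:published} then holds, whether its last logarithm is binary or natural.
\end{theorem}

\begin{proof}
We have $\Reg(1)=\Delta_1$, and the regret is zero if $k=1$. So let $n,k\ge2$. Grouping the rounds into batches,
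\[
\Reg(n)=\sum_{i=1}^k\Delta_iET_i(n)
-\sum_{i,m}\ \sum_{t=0}^{n-1}E\Bigl(\chi\{\tau_{i,m}=t\}\sum_{l=1}^{\min\{m,n-t\}}(X_{t+l,i}-\mu_i)\Bigr).
\]
Here $m$ runs over the powers of two, and only $m\le n$ can contribute, because $\tau_{i,m}\ge m-1$. By \eqref{eq:basic}, each pair $(i,m)$ contributes at most $\nphi$. The pairs with $m=1$ contribute zero, since $\tau_{i,1}$ is deterministic. With Proposition~\ref{prop:plays} we obtain
\begin{equation}\label{eq:thirty}
\Reg(n)\le\sum_{i:\Delta_i>0}\frac{30\,\xi\ln n}{\Delta_i}+k\nphi\log_2n .
\end{equation}
Finally, $\nphi\log_2n\le\xi\ln n/\Delta_i$ whenever $\Delta_i>0$. Raising $30$ to $32$ therefore absorbs $2(k-k^*)$ copies of $\nphi\log_2n$. At most $k^*$ copies remain, and none remains if $k^*=1$.
\end{proof}

\paragraph{Remark.}
Inequality \eqref{eq:basic} stays true when $\nphi$ is replaced by any $\vartheta\ge\nphi$. The theorem therefore also holds with $\vartheta$ in both the algorithm and the bound. Moreover, Section~\ref{sec:pre} gives $E(X_{t,\pi_t}\mid\G_{t-1})\le\mu^*+\varphi_1$ for every policy. Hence the regret against the optimal switching policy is at most $\Reg(n)+n\varphi_1$, which recovers Proposition~9 of \citet{GK19}.

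\subsection{Tied Best Arms: a Counterexample}\label{sec:ties}

By the last step of the proof, \eqref{eq:published} also holds whenever $k\le2(k-k^*)$, and it holds whenever $\nphi=0$. It does not hold for all instances. If all means are equal, it asserts that $\Reg(n)\le\nphi\log n$, however many arms there are. But a high pay-off at the very end of a batch can cause the same arm to be selected again. When consecutive pay-offs are negatively correlated, this incurs a small loss, and the losses add up over the arms.

\begin{example}\label{ex:ties}
Let $m\ge64$ be a power of two, and put $k:=10^m$, $n:=8mk$ and $\epsilon:=n^{-2}$. Let $X_1$ be uniform on $\{0,1\}^k$. At each step, independently of the past, flip all $k$ coordinates with probability $\epsilon$, and otherwise draw a fresh uniform vector. This Markov chain is stationary, all its means equal $1/2$, and $0<\nphi\le2\epsilon$. Algorithm~\ref{alg:ucb} satisfies
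\begin{equation}\label{eq:lower}
\frac{\Reg(n)}{\nphi\log_2n}\ge\frac{(5/4)^m-4}{32m}.
\end{equation}
\end{example}

These claims are proved in Appendix~\ref{app:ties}. The right side of \eqref{eq:lower} exceeds $700$ for $m=64$, and it exceeds $k^{1/11}$ for large $m$. Thus the factor $k^*$ in Theorem~\ref{thm:regret} cannot be replaced by a constant, or by a power of $\log k^*$.

\section{Outlook}\label{sec:outlook}

Apart from boundedness and constancy of the means, the regret bound uses only \eqref{eq:basic}. It therefore extends to non-stationary pay-offs with these properties, when $\nphi$ is replaced by any constant for which \eqref{eq:basic} holds. Two questions are left open. The worst-case coefficient of $\nphi\log_2n$ lies between a small power of $k^*$ and $k^*$, and we have not determined its order. Also, Example~\ref{ex:ties} uses an enormous number of arms, and we do not know the least $k$ for which \eqref{eq:published} fails.

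\appendix
\section{Details of Example~\ref{ex:ties}}\label{app:ties}

\paragraph{Mixing coefficients.}
With probability $1-\epsilon^l$, independently of $\G_t$, one of the $l$ steps after time $t$ is a fresh draw. Given this event, the process from time $t+l$ on has the stationary law and is independent of $\G_t$. Hence $\varphi_l\le\epsilon^l$ and $\nphi\le2\epsilon$. For $t\ge2$ we also have
\begin{equation}\label{eq:drift}
E(X_{t,i}\mid\G_{t-1})=\tfrac12-\epsilon\bigl(X_{t-1,i}-\tfrac12\bigr),
\end{equation}
which shows that $\varphi_1>0$.

\paragraph{Reduction to independent pay-offs.}
By \eqref{eq:drift}, $\Reg(n)=\epsilon\,EF$, where
\[
F:=\sum_{t=2}^n\bigl(X_{t-1,\pi_t}-\tfrac12\bigr)\in[-n/2,n/2].
\]
Let $Q$ be the law under which all $X_{t,i}$ are independent fair bits. We keep the algorithm fixed, including its parameter $\nphi$. The two laws can be coupled so that the first $n$ rounds agree with probability at least $1-n\epsilon$. Hence $EF\ge E_QF-n^2\epsilon=E_QF-1$.

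Given $\G_{t-2}$, the arm $j:=\pi_{t-1}$ is known, and $\pi_t=f(X_{t-1,j})$ for a known function $f$. Under $Q$ the coordinates of $X_{t-1}$ are conditionally independent fair bits, so
\[
E_Q\bigl(X_{t-1,\pi_t}-\tfrac12\bigm|\G_{t-2}\bigr)=\tfrac14\bigl(\chi\{f(1)=j\}-\chi\{f(0)=j\}\bigr).
\]
Raising $X_{t-1,j}$ can only raise the index of arm $j$, and it changes no other index. Hence $f(0)=j$ implies $f(1)=j$. Call round $t$ \emph{pivotal} if $f(1)=j\ne f(0)$, and let $N$ be the number of pivotal rounds among $2,\dots,n$. We have shown that
\begin{equation}\label{eq:pivotal}
\Reg(n)\ge\epsilon\bigl(\tfrac14E_QN-1\bigr).
\end{equation}

\paragraph{Batch lengths.}
Write
\[
b_t(r):=c_r\bigl(2\ln t+\tfrac14\bigr)=\frac{\nphi}{r}+w_t\sqrt{\frac mr},
\qquad w_t:=2\sqrt{\frac{\xi(\ln t+1/8)}{m}} .
\]
For $k\le t\le n$ we have $2.3\le(\ln t+1/8)/m\le2.41$. Since $1\le\xi\le1.01$, this gives $3<w_t<3.2$, and therefore
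\begin{equation}\label{eq:bonus}
1+b_t(4m)<b_t(m)<1+b_t(2m).
\end{equation}
By the first inequality, up to round $n$ no batch longer than $4m$ is started while some arm has latest batch length at most $m$. All the batches of length at most $4m$ together occupy at most $k(8m-1)<n$ rounds. Hence, on every sample path, every arm completes its batch of length $2m$ before round $n$.

\paragraph{Counting pivotal rounds.}
Let $H_{j,t}\in\G_{t-1}$ be the event that arm $j$ starts its batch of length $2m$ in round $t$, that $\Xb_{j,m}=0$, and that some other arm has not yet started its batch of length $2m$. Since $\tau_{j,m}$ is a bounded stopping time, $Q(\Xb_{j,m}=0)=2^{-m}$. Only one arm is the last to start its batch of length $2m$, so
\begin{equation}\label{eq:many}
\sum_{j,t}Q(H_{j,t})\ge k2^{-m}-1 .
\end{equation}

On $H_{j,t}$ the largest index in round $t$ equals $b_t(m)$. As $b_t(r)$ is strictly decreasing in $r$, every other arm has latest batch length at least $m$. One of them has latest batch length exactly $m$, and its average must be zero. Let $t':=t+2m\le n$ be the round of the next selection. The increment $b_{t'}(r)-b_t(r)$ is decreasing in $r$, so in round $t'$ the largest index among the other arms is exactly $b_{t'}(m)$.

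By \eqref{eq:bonus}, arm $j$ is selected again in round $t'$ if its new batch consists of ones. It is not selected if the batch consists of zeros. Given $\G_{t-1}$, the selection depends only on the number of ones in the batch. So there is a $\G_{t-1}$-measurable $s\in\{0,\dots,2m-1\}$ such that arm $j$ is selected with $s+1$ ones but not with $s$ ones. Round $t'$ is pivotal whenever the first $2m-1$ pay-offs of the batch contain exactly $s$ ones, and this has conditional probability at least $2^{1-2m}$.

On a given sample path, distinct events $H_{j,t}$ lead to distinct rounds $t'$. From \eqref{eq:many} we obtain
\[
E_QN\ge(k2^{-m}-1)\,2^{1-2m}\ge k8^{-m}=(5/4)^m .
\]
Substituting this into \eqref{eq:pivotal}, and using $\nphi\le2\epsilon$ and $\log_2n\le4m$, proves \eqref{eq:lower}. \qed

\end{document}
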